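# Disintegration under Delays in Finite Markov Chains: Two Timestamps Converge, Three Need Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disintegration Temporal Logic (DTL) conditions on a *cut*, which reveals each atomic proposition up to its own finite or infinite time. Carelli and Finkbeiner obtain the conditional probability at an infinite cut as a limit over finite cuts that advance in lockstep. We ask whether this limit survives when the propositions are revealed with arbitrary delays, which may depend on the execution.

We answer the question for finite time-homogeneous Markov chains, without assuming irreducibility, precise labeling, or the cascade property. For ω-regular events the limit always survives, and convergence is exponentially fast, uniformly over all cuts. For arbitrary measurable events it survives as long as the cuts use at most two distinct nonzero timestamps. With three it can fail. We give a cascade product and a DTL-definable event of probability below $0.01$ whose conditional probability almost surely tends to $1$ along some increasing sequence of cuts, although the limit cut determines the event. Whether the limit survives for all events, given a chain and three nested sets of propositions, is undecidable.

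## 1 Introduction

Information-flow properties describe what an observer can infer from part of an execution. In a probabilistic system this inference is a conditional probability. Carelli and Finkbeiner [6] base their logic DTL on conditioning with respect to a *cut*, a function that says how much of the history of each proposition is known. A cut may reveal an entire infinite history. To compute with such cuts, they truncate all histories at a common time $n$ and let $n$ grow.

Observations need not arrive in this way. Suppose a monitor receives the values of three propositions over separate links. Every value arrives eventually and every link preserves order. However, the network decides which link delivers next, and it may inspect the values it is holding. At each moment the monitor knows the trace up to a finite cut $C$, and it reports the conditional probability $\beta_C$ of a fixed event at that cut. One expects the network to have no influence in the long run. That is, on almost every execution,

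$$\beta_{C_k}\longrightarrow\beta_C\qquad\text{for every sequence of cuts } C_k\to C. \tag{1}$$

For one increasing sequence chosen in advance, this is Lévy's martingale convergence theorem. But the network can choose among uncountably many sequences, and their exceptional null sets may cover almost everything. We show that the truth of (1) depends on the event and on the number of different timestamps in the cuts.

For *regular events*, including all LTL properties, (1) holds in every finite Markov chain. The error is exponentially small, simultaneously for all cuts. As a consequence, one can approximate, up to a tolerance in the threshold, the probability that some choice of delays drives the monitor above that threshold.

For *two timestamps*, (1) holds for every measurable event in every finite Markov chain. In particular, it always holds when there are two propositions. Bounded two-parameter martingales can diverge in general [9], and the classical convergence theorem [4, 5] needs a conditional independence hypothesis. We need no such hypothesis.

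For *three timestamps*, (1) fails. It already fails for a finite system driven by fair coin flips, and for an event that DTL can define. By delaying messages, the network can make the monitor almost certain of a false statement at arbitrarily late times. Moreover, no algorithm recognizes when a given three-level pattern of delays is harmless.

The sections are arranged as follows.

- Section 2 fixes notation and states the known results that we use.
- Section 3 formalizes the question and discusses related work.
- Section 4 treats regular events.
- Section 5 proves convergence for two timestamps.
- Section 6 proves divergence and undecidability for three timestamps.
- Section 7 summarizes the results.

## 2 Preliminaries

### 2.1 Markov chains

Let $M=(S,AP,l,P,\iota)$ be a finite Markov chain with labeling $l:S\to2^{AP}$, transition matrix $P$ and initial distribution $\iota$. Its random path is $X_0X_1\cdots$. An *event* is a measurable set of paths, so properties of traces are events. BSCC stands for bottom strongly connected component.

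For a sequence $Y$, we write $Y[j,m)$ for $Y_j\cdots Y_{m-1}$ and $Y[m]$ for $Y[0,m)$. We allow $m=\omega$. For $A\subseteq AP$, let $Y^A_i=l(X_i)\cap A$. When $A$ is fixed and $w\in(2^A)^n$, put
$$P_w(s,t)=\mathbb P(Y^A[n]=w,\ X_n=t\mid X_0=s).$$
Then $P_{uv}=P_uP_v$.

In a *cascade product* $M_{env}\otimes MD$, the labels of the Markov chain $M_{env}$ serve as the actions of the finite Markov decision process $MD$ [6]. The result is again a finite Markov chain.

### 2.2 Cuts and disintegration

A *cut* is a function $C:AP\to\mathbb N_\omega$, where $\mathbb N_\omega=\mathbb N\cup\{\omega\}$. Its truncation $C\wedge n$ maps $p$ to $\min(C(p),n)$. Let $\mathcal F_C$ be the σ-algebra generated by the truth values of each $p$ at the positions below $C(p)$. For an event $B$, the *belief at $C$* is
$$\beta_C=\mathbb P(B\mid\mathcal F_C).$$
For a set of traces $B$, this is the probability of $B$ under the disintegration measure of [6]. There are only countably many cuts, so the whole function $C\mapsto\beta_C$ is determined almost surely, whichever kernels are chosen.

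### 2.3 Results used

Let $(\mathcal G_n)$ be an increasing sequence of σ-algebras and let $f\in L^2$. *Lévy's theorem* says that $\mathbb E[f\mid\mathcal G_n]\to\mathbb E[f\mid\bigvee_n\mathcal G_n]$ almost surely and in $L^2$. In particular,
$$\beta_{C\wedge n}\to\beta_C\quad\text{almost surely}, \tag{2}$$
which is the constructive disintegration of [6, Section 2.5]. For $f^*=\sup_n|\mathbb E[f\mid\mathcal G_n]|$, *Doob's inequalities* say that $\mathbb P(f^*>\lambda)\le\|f\|_1/\lambda$ and $\|f^*\|_2\le2\|f\|_2$.

We also use two facts about probabilistic finite automata (PFA).

- It is undecidable whether a rational PFA has *value 1*, that is, accepts words with probability arbitrarily close to $1$ [11].
- If a function $g$ on words is computed by a weighted automaton over $\mathbb Q$, then there are a PFA and a threshold $r$ such that a nonempty word $w$ is accepted with probability greater than $r$ iff $g(w)>0$ [14].

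## 3 Continuity in the Cut

### 3.1 Definitions

Give $\mathbb N_\omega$ the order topology, in which finite numbers are isolated and $n\to\omega$. The cuts then form a compact metrizable space.

**Definition 1.** An event $B$ is *stable* on a set $W$ of cuts if, almost surely, the restriction of $C\mapsto\beta_C$ to $W$ is continuous.

Thus (1) says that $B$ is stable on the set of all cuts.

Let $A_1\supsetneq\dots\supsetneq A_k\supsetneq A_{k+1}=\emptyset$ be subsets of $AP$. For $n_1\le\dots\le n_k$ in $\mathbb N_\omega$, we write $(n_1,\dots,n_k)$ for the cut with value $n_i$ on $A_i\setminus A_{i+1}$ and value $0$ outside $A_1$. These cuts form the *$k$-level wedge* $W(A_1,\dots,A_k)$. They are the cuts that DTL produces when it conditions on $A_1,\dots,A_k$ at successive times.

There are finitely many wedges and each is closed. Hence an event that is stable on several wedges is stable on their union. The cuts with at most $k$ distinct nonzero values are the union of the wedges with at most $k$ levels. By (2), every event is stable on every one-level wedge.

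### 3.2 Related results

The beliefs form a bounded martingale with one parameter for each proposition. Cairoli's theorem gives almost sure convergence of such martingales when the conditional expectations in the different directions commute [4, 5]. The cascade property of [6] is a conditional independence assumption of this kind, and general Markov chains do not satisfy it.

Without commutation, Dubins and Pitman constructed a bounded two-parameter martingale that diverges [9]. The closest positive result we know is due to Föllmer [10], who proved convergence for Markov random fields under Dobrushin's weak-dependence condition. His parameters are directions in a lattice. Ours are observations of one chain, and they may depend on each other arbitrarily strongly.

The asymptotics of filters and likelihood ratios in hidden Markov models are well studied for a single time parameter [7, 8, 12]. To our knowledge, the multiparameter question has not been considered for these models.

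Several ingredients below come from earlier work.

- The exterior-square argument in Lemma 3 follows an idea of Benoist, Fraas, Pautrat and Pellegrini [3].
- Lemma 6 is a relative form of Kaijser's subrectangularity condition [12], and is akin to the separation of transition classes in symbolic dynamics [1].
- Lemma 7 adapts Cairoli's iteration of Doob's inequality.
- The overlapping rectangles in Lemma 11 are the staircase of Bohr and Saks [13].

## 4 Regular Events

**Theorem 2.** Let $M$ be a finite Markov chain and let $B\subseteq S^\omega$ be ω-regular. There are $K$ and $\rho<1$ such that, for all $n$,
$$\mathbb E\Big[\sup_C|\beta_C-\beta_{C\wedge n}|\Big]\le K\rho^n .$$
Consequently, $B$ is stable on the set of all cuts. If $M$ is rational, then $K$ and $\rho$ can be computed from $M$ and an automaton for $B$.

In this section, $K$ and $\rho<1$ denote constants that depend only on $M$ and $B$ and may change between occurrences.

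### 4.1 Forgetting

We first show that, after a long stretch of one observation process, the rest of that process says almost nothing new about the past.

**Lemma 3.** Let $Y=Y^A$ for some $A\subseteq AP$. If the event $H$ and the σ-algebra $\mathcal G$ are determined by $X_0,\dots,X_j$, then
$$\mathbb E\,\big|\mathbb P(H\mid\mathcal G,Y[j,\omega))-\mathbb P(H\mid\mathcal G,Y[j,j+n))\big|\le K\rho^n .$$

*Proof.* Let $Q_s$ be the law of $Y$ from state $s$, and let $Q$ be the average of the $Q_s$. Let $V$ be the finite-dimensional space of signed measures spanned by the $Q_s$, with the total variation norm $\|\cdot\|$.

For $\xi\in V$ and a word $w$, let $\xi(w)$ be the mass of the cylinder of $w$, and define $(R_w\xi)(D)=\xi(wD)$. Since $R_wQ_s=\sum_tP_w(s,t)Q_t$, the operator $R_w$ acts on $V$. Words with $Q(w)=0$ have $R_w=0$, and we omit them from all sums. Put
$$\nu_w=\frac{R_wQ}{Q(w)},\qquad \Delta(w)=\sum_s\|R_wQ_s-Q_s(w)\nu_w\|,\qquad \Delta_n=\sum_{|w|=n}\Delta(w).$$

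**Convergence.** Let $f_s=dQ_s/dQ$, a bounded function. Then
$$\Delta_n=\sum_s\mathbb E_Q\big|f_s-\mathbb E_Q[f_s\mid Y[n]]\big|,$$
so $\Delta_n\to0$ by Lévy's theorem.

**Rate.** Fix a Euclidean norm on $V$. Let $\sigma_1(w)\ge\sigma_2(w)$ be the two largest singular values of $R_w$, with $\sigma_2=0$ if $\dim V=1$. The $Q_s$ span $V$ and $\|R_wQ_s\|=Q_s(w)$, so $\sigma_1(w)\le KQ(w)$. The map $\xi\mapsto\xi(w)\nu_w$ has rank one, so $\sigma_2(w)\le K\Delta(w)$.

Conversely, the bilinear map $(\xi,\zeta)\mapsto\operatorname{mass}(\zeta)\xi-\operatorname{mass}(\xi)\zeta$ is alternating. Its value therefore has norm at most $K|\xi\wedge\zeta|$. Applying it to $(R_wQ_s,R_wQ)$ gives $Q(w)\Delta(w)\le K\sigma_1(w)\sigma_2(w)$. Hence $\Delta(w)\le K\sigma_2(w)$.

Let $h_n=\sum_{|w|=n}\sqrt{\sigma_1(w)\sigma_2(w)}$. The product $\sigma_1\sigma_2$ is the norm of the exterior square of $R_w$, so $h_{n+m}\le h_nh_m$. By Cauchy–Schwarz, $h_n\le K\sqrt{\Delta_n}\to0$. Thus $h_{n_0}<1$ for some $n_0\ge1$, and $h_n$ decays exponentially. So does $\Delta_n\le Kh_n$.

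**Conclusion.** Fix an atom $G$ of $\mathcal G$ and a word $w$ of length $n$ such that $G_w=G\cap\{Y[j,j+n)=w\}$ has positive probability. Put
$$\pi=\mathbb P(H\mid G_w),\qquad \gamma_s=\mathbb P(H\cap G,\,X_j=s)-\pi\,\mathbb P(G,\,X_j=s).$$
By the Markov property, $G_w$ contributes $\|\sum_s\gamma_sR_wQ_s\|$ to the expectation in the lemma. We have $\sum_s\gamma_sQ_s(w)=0$ and $|\gamma_s|\le\mathbb P(G)$. The contribution is therefore at most $\mathbb P(G)\Delta(w)$. Summing over $G$ and $w$ gives the bound $\Delta_n$. ∎

### 4.2 Uniform convergence

*Proof of Theorem 2.* Take the product of $M$ with a deterministic Rabin automaton for $B$. Let $H_N$ be the event that the product is in an accepting BSCC at time $N$. It is determined by $X_0,\dots,X_N$. Almost surely, $B$ holds iff an accepting BSCC is reached [2, Chapter 10]. The time to reach a BSCC has an exponential tail, so $\mathbb P(B\triangle H_N)\le K\rho^N$.

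Let $m\ge1$ and let $C$ be a cut with maximum value $m+1$. We claim that
$$\mathbb E|\beta_C-\beta_{C\wedge m}|\le K\rho^m. \tag{3}$$
Put $N=\lfloor m/2\rfloor$. There are $N\le j<j'\le m$ with $j'-j\ge m/(2|AP|)$ such that no value of $C$ lies strictly between $j$ and $j'$. Let $A=\{p:C(p)\ge j'\}$ and $\mathcal G=\mathcal F_{C\wedge j}$. Then
$$\mathcal G\vee\sigma(Y^A[j,j'))\ \subseteq\ \mathcal F_{C\wedge m}\ \subseteq\ \mathcal F_C\ \subseteq\ \mathcal G\vee\sigma(Y^A[j,\omega)).$$
Conditional expectation contracts $L^1$. By Lemma 3, the conditional probabilities of $H_N$ given the two middle σ-algebras therefore differ by at most $K\rho^{j'-j}$ in $L^1$. Replacing $H_N$ by $B$ adds at most $2\mathbb P(B\triangle H_N)$. This proves (3).

For an arbitrary cut $C$, equation (2) gives
$$\beta_C-\beta_{C\wedge n}=\sum_{m\ge n}\big(\beta_{C\wedge(m+1)}-\beta_{C\wedge m}\big).$$
The $m$-th term is either zero or one of at most $(m+2)^{|AP|}$ differences of the form (3). The expected supremum is thus at most $\sum_{m\ge n}(m+2)^{|AP|}K\rho^m$, which is exponentially small in $n$.

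These bounds are summable, so almost surely $\beta_{C\wedge n}\to\beta_C$ uniformly in $C$. Each map $C\mapsto\beta_{C\wedge n}$ is locally constant, and hence the limit is continuous.

Finally, an element of $V$ is determined by its values on cylinders of length at most $|S|$ [15]. If these values define the Euclidean norm, then all norm comparisons above are effective for rational $M$. The $h_n$ are then algebraic numbers, and $n_0$ can be found by search. ∎

**Corollary 4.** Given a rational $M$, an ω-regular $B$, and rationals $r$ and $\varepsilon>0$, one can compute a rational $q$ with
$$\mathbb P(\exists C:\beta_C>r+\varepsilon)-\varepsilon\ \le\ q\ \le\ \mathbb P(\exists C:\beta_C>r).$$

*Proof.* Choose $n$ with $K\rho^n\le\varepsilon^2$. Let $q$ be the probability that $\beta_C>r$ for some cut bounded by $n$. It is computed from finitely many rational probabilities of ω-regular events. The upper bound is immediate, and the lower bound follows from Theorem 2 and Markov's inequality. ∎

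## 5 Two Timestamps

**Theorem 5.** In every finite Markov chain, every event is stable on the set of cuts with at most two distinct nonzero values. In particular, if $|AP|\le2$, every event is stable on the set of all cuts.

A general event cannot be approximated by cylinders at any prescribed rate, so the union bound of Section 4 is unavailable. Instead we find a word that nearly separates past from future. If it occurs between the two timestamps, a maximal inequality applies. If it does not, we use the fact that its next occurrence is never far away.

Fix a wedge $W(A_1,A_2)$ and write $O=Y^{A_1}$ and $Y=Y^{A_2}$. The cut $(n,m)$ has the σ-algebra
$$\mathcal F_{n,m}=\sigma(O[n],Y[m]),\qquad n\le m.$$
The matrices $P_w$ refer to $Y$.

### 5.1 Separating words

**Lemma 6.** Restrict the matrices to a BSCC $S_0$. There is a nonempty word $w$ with $P_w\ne0$ such that, for every $r\in S_0$ and every word $u$, the positive entries of $P_w$ in the rows $\{s:P_u(r,s)>0\}$ form a rectangle $I\times I'$, possibly empty.

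*Proof.* Let $\langle u\rangle$ be the relation $\{(s,t):P_u(s,t)>0\}$. For nonempty $u$, these relations form a finite semigroup. It contains a nonempty idempotent, namely a power of the relation of any word that labels a cycle. Idempotents are partially ordered by $e'\le e$ iff $ee'e=e'$. Let $e=\langle w\rangle$ be minimal among the nonempty ones.

Call $p$ *reflexive* if $(p,p)\in e$. The relation $e$ is transitive and equals all its powers. By the pigeonhole principle, for each $(s,t)\in e$ there is a reflexive $p$ with $(s,p),(p,t)\in e$.

Now suppose that $(r,s),(r,s')\in\langle u\rangle$ and $(s,t),(s',t')\in e$. We must show that $(s,t')\in e$. Choose a reflexive $p$ between $s$ and $t$, and a reflexive $p'$ between $s'$ and $t'$. Since $S_0$ is strongly connected, $(p,r)\in\langle v\rangle$ for some $v$.

The relation $z=e\langle vu\rangle e$ contains $(p,p)$ and $(p,p')$, and so do all its powers. Its idempotent power is nonempty and lies below $e$, so it equals $e$. Thus $(p,p')\in e$, and transitivity gives $(s,t')\in e$. ∎

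### 5.2 A maximal inequality

The next lemma holds for arbitrary finite-valued processes in which $Y_i$ is a function of $O_i$.

**Lemma 7.** Let $j(m)\le m$ be a function of $Y[m]$ that is nondecreasing in $m$, and let $\mathcal G_m=\sigma(Y[m],O[j(m)])$. Suppose that, for all $n\le m<\omega$, on the event $\{n\le j(m)\}$ the conditional law of $Y$ given $\mathcal F_{n,m}$ is at most $K$ times its conditional law given $\mathcal G_m$. Then, for all $g\in L^2$,
$$\Big\|\sup_{n,m:\ n\le j(m)}\big|\mathbb E[g\mid\mathcal F_{n,m}]\big|\Big\|_2\le4K\|g\|_2 .$$

*Proof.* We may assume $g\ge0$. Put $g^*=\sup_n\mathbb E[g\mid\mathcal F_{n,\omega}]$. Fix an atom of $\mathcal G_m$ on which $n\le j(m)$. On it, $O[n]$ has a fixed value $o$. On the event $\{O[n]=o\}$ we can write $\mathbb E[g\mid\mathcal F_{n,\omega}]=g_o(Y)$ with $g_o\ge0$. On the atom we therefore have
$$\mathbb E[g\mid\mathcal F_{n,m}]=\mathbb E[g_o(Y)\mid\mathcal F_{n,m}]\le K\,\mathbb E[g_o(Y)\mid\mathcal G_m]\le K\,\mathbb E[g^*\mid\mathcal G_m].$$
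Both $(\mathcal G_m)_m$ and $(\mathcal F_{n,\omega})_n$ are increasing. Two applications of Doob's inequality finish the proof. ∎

### 5.3 Convergence

**Lemma 8.** Let $r$ belong to a BSCC, and let $\mathbb P(X_N=r)>0$. Put $\mathbb P^r=\mathbb P(\cdot\mid X_N=r)$. For every event $B$, we have $\mathbb P^r$-almost surely
$$\mathbb P^r(B\mid\mathcal F_{n,m})\to\mathbb P^r(B\mid O)\qquad\text{as }n\to\infty,\text{ uniformly in finite }m\ge n.$$

*Proof.* All probabilities in this proof refer to $\mathbb P^r$. From time $N$ on, the path is a Markov chain in the BSCC of $r$. Let $f=\mathbb P^r(B\mid O)$ and $f_m=\mathbb E[f\mid O[m]]$.

Take $w$ from Lemma 6. Let $j(m)$ be the last position $j\ge N$ at which an occurrence of $w$ within $Y[m]$ starts, or $0$ if there is none. From any state of the BSCC, the expected time until $w$ has been emitted is finite. In particular, $j(m)\to\infty$ almost surely.

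**Separated timestamps: $n\le j(m)$.** We check the hypothesis of Lemma 7. If $j(m)=0$, the two conditionings coincide. Otherwise write $Y[m]=u_0uwv$, where $|u_0|=N$ and $|u_0u|=j=j(m)$.

An atom of $\mathcal F_{n,m}$ or of $\mathcal G_m$ with this value of $Y[m]$ has the form $G\cap\{Y[j,m)=wv\}$. Here $G\subseteq\{Y[j]=u_0u\}$ is determined by the path before time $j$. The row vector $\alpha(s)=\mathbb P^r(G,X_j=s)$ is supported on $\{s:P_u(r,s)>0\}$. Let $\theta$ be the least positive entry of $P_w$. By Lemma 6,
$$\theta\,\alpha(I)\,\mathbf 1_{I'}\ \le\ \alpha P_w\ \le\ \alpha(I)\,\mathbf 1_{I'},$$
where $I$ and $I'$ do not depend on $G$.

The law of $X_m$ on the atom is the normalization of $\alpha P_wP_v$. It is thus within a factor $\theta^{-1}$, in both directions, of the normalization of $\mathbf 1_{I'}P_v$. The law of $Y[m,\omega)$ is a mixture with these weights, so the hypothesis holds with $K=\theta^{-2}$.

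For $n\ge k$ we have $\mathbb E[f_k\mid\mathcal F_{n,m}]=f_k$. Lemma 7, applied to $f-f_k$, gives
$$\Big\|\sup_{k\le n\le j(m)}\big|\mathbb E[f\mid\mathcal F_{n,m}]-f\big|\Big\|_2\le(4K+1)\|f-f_k\|_2\to0 .$$
The supremum decreases with $k$, so it tends to $0$ almost surely.

**Close timestamps: $j(m)<n\le m$.** Fix $\lambda>0$ and let $D_m=\{|f_m-f_{j(m)}|>\lambda\}$. We claim that
$$\sum_m\mathbb P^r(D_m)<\infty. \tag{4}$$
Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $m>\tau_i$ with $|f_m-f_{\tau_i}|\ge\lambda/2$, or $\infty$ if there is none. The increments of the martingale between these stopping times are orthogonal, and $0\le f\le1$. Hence
$$\sum_{i\ge1}\mathbb P^r(\tau_i<\infty)\le4/\lambda^2 .$$

If $D_m$ holds, then $j(m)<\tau_i\le m$ for some $i\ge1$. For fixed $i$, this condition fails once $Y[m]$ contains an occurrence of $w$ that starts at or after $\max(\tau_i,N)$. By the Markov property, given $\tau_i<\infty$, the expected number of $m$ satisfying the condition is at most a constant $K'$ independent of $i$. The sum in (4) is therefore at most $4K'/\lambda^2$.

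For fixed $m$, the σ-algebras $\mathcal F_{n,m}$ increase with $n$. By Doob's inequality,
$$\mathbb P^r\Big(\max_{n\le m}\mathbb P^r(D_m\mid\mathcal F_{n,m})>\lambda\Big)\le\mathbb P^r(D_m)/\lambda .$$
By (4) and the Borel–Cantelli lemma, almost surely this maximum is at most $\lambda$ for all large $m$.

The event $\{j(m)<n\}$ belongs to $\mathcal F_{n,m}$, and on it $f_{j(m)}$ is $\mathcal F_{n,m}$-measurable. Also $\mathbb E[f\mid\mathcal F_{n,m}]=\mathbb E[f_m\mid\mathcal F_{n,m}]$. So for all large $m$ and all $j(m)<n\le m$,
$$\big|\mathbb E[f\mid\mathcal F_{n,m}]-f_{j(m)}\big|\le\lambda+\mathbb P^r(D_m\mid\mathcal F_{n,m})\le2\lambda .$$
Finally, $f_{j(m)}\to f$ almost surely. Letting $\lambda\to0$ along a sequence completes the proof. ∎

*Proof of Theorem 5.* Continuity at $(n,\omega)$ for finite $n$ follows from (2). Also by (2), continuity at $(\omega,\omega)$ need only be checked along finite cuts.

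Fix $N$. Summing over the states that have positive probability at time $N$, we get
$$\beta_C=\sum_r\mathbb P(X_N=r\mid\mathcal F_C)\ \mathbb P^r(B\mid\mathcal F_C), \tag{5}$$
where we use $\mathcal F_C$-measurable versions with values in $[0,1]$. The events $\{X_N=r\}$ are ω-regular. By Theorem 2, the first factor tends almost surely to $\mathbb P(X_N=r\mid O)$ as $C\to(\omega,\omega)$.

Let $r$ lie in a BSCC. By Lemma 8, the second factor tends to $\mathbb P^r(B\mid O)$ outside a $\sigma(O)$-measurable set of $\mathbb P^r$-measure zero. On that set, $\mathbb P(X_N=r\mid O)=0$ holds $\mathbb P$-almost surely. In either case, the $r$-th term of (5) converges to its value at $(\omega,\omega)$.

The remaining terms are bounded by their first factors. Hence, almost surely,
$$\limsup_{C\to(\omega,\omega)}|\beta_C-\beta_{(\omega,\omega)}|\le\mathbb P(X_N\text{ lies in no BSCC}\mid O).$$
The left side does not depend on $N$, and the expectation of the right side tends to $0$ as $N\to\infty$. ∎

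## 6 Three Timestamps

The proof of (4) uses that the separating word is always expected soon. A third timestamp can tell the observer in advance that the wait will be long. This is enough to destroy convergence.

**Theorem 9.** There are a rational cascade product over $\{a,b,c\}$ with $AP_{env}=\{c\}$, and an open set $B$ of traces with $\mathbb P(B)<0.01$, with the following property. Almost surely, there is an increasing sequence of finite cuts $C_k\to(\omega,\omega,\omega)$ in $W(\{a,b,c\},\{b,c\},\{c\})$ with $\beta_{C_k}\to1$. In contrast, $\beta_{(\omega,\omega,\omega)}=\mathbf 1_B$.

Moreover, the chain can be extended by three propositions so that, for some DTL formula $\phi$, almost surely $[\![T,C,0,\mathbb P(\phi)]\!]=\beta_C(T)$ for all cuts $C$ of this wedge.

**Theorem 10.** Given a rational cascade product and a three-level wedge, it is undecidable whether every event is stable on that wedge.

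### 6.1 Construction

Take a PFA over an alphabet $\Gamma$, and let $p(w)>0$ be the probability that it accepts $w$. We build a cascade product $M_p$.

**Environment.** The environment emits letters of $\Gamma\cup\{\mathsf{calm}\}$, encoded over $AP_{env}$. It starts with $\mathsf{calm}$. Later letters are independent: $\mathsf{calm}$ has probability $1/2$, and the letters of $\Gamma$ share the rest equally. After the initial block of calm letters, the trace almost surely splits into maximal blocks $w\,\mathsf{calm}^L$ with $w\in\Gamma^+$ and $L\ge1$. We call them *episodes* and number them from $1$.

**System.** At the start of each episode, the system restarts the PFA and runs it on $w$, keeping $a$ and $b$ false. If the run accepts, then $a$ and $b$ stay false throughout the calm part. Otherwise they are independent fair bits at each calm step. They are false in the initial block. The state of the PFA does not appear in the labels.

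The episodes, together with their outputs, are independent and identically distributed. Given the environment trace, the outputs of different episodes are still independent. The output in the calm part of $w\,\mathsf{calm}^L$ has the law
$$\pi=p(w)\,\delta_{\mathbf 0}+(1-p(w))\,U, \tag{6}$$
where $U$ is uniform on $\{0,1\}^L\times\{0,1\}^L$ and $\delta_{\mathbf 0}$ is the point mass at the all-zero output.

We use the wedge whose cuts $(n_1,n_2,n_3)$ reveal $a$ up to $n_1$, $b$ up to $n_2$, and $AP_{env}$ up to $n_3$.

**Lemma 11.** Let $J>d\ge1$ be integers, and let $2^{-J-1}<p(w)\le2^{-J}$. Let $E$ be the event that episode $i$ has the word $w$ and at least $J$ calm steps, and let $t$ be its first calm position. Let $E^0\subseteq E$ be the event that $a$ and $b$ are false in the first $J$ calm steps.

1. $\mathbb P(E^0\mid E)\le2^{1-J}$. This bound holds for every $J\ge1$.
2. There is an event $E^d\subseteq E$, determined by episode $i$, with $\mathbb P(E^d\mid E)\ge(J-d)\,2^{-J-d-3}$, on which some cut $C=(t+u,t+v,t+J)$ with $0\le u\le v\le J$ satisfies $\mathbb P(E^0\mid\mathcal F_C)\ge1-2^{1-d}$. The same holds with $\omega$ in place of $t+J$.

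*Proof.* By (6), $\mathbb P(E^0\mid E)\le2^{-J}+4^{-J}$, which gives the first claim.

For each integer $u$ with $d\le u\le(J+d)/2$, put $v=J+d-u$. Then $u\le v\le J$ and $u<J$. Consider the part of $E$ on which, from position $t$, the values of $a$ begin with $0^u1$ and those of $b$ begin with $0^v$. These events are disjoint, and there are at least $(J-d)/2$ of them. Given $E$, each has probability
$$(1-p(w))\,2^{-J-d-1}\ge2^{-J-d-2}.$$
Let $E^d$ be their union.

On the event indexed by $u$, the cut $C$ reveals that $E$ holds. It shows exactly $J+d$ output bits from the calm part of episode $i$, and all are zero. By Bayes' rule, the conditional probability that the PFA accepted is
$$\frac{p(w)}{p(w)+(1-p(w))2^{-J-d}}\ \ge\ 1-2^{1-d}.$$
Acceptance implies $E^0$. Revealing more environment letters does not change this computation. ∎

Thus the event on which the observer can be convinced of $E^0$ is more likely than $E^0$ itself, by a factor that grows linearly in $J$.

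### 6.2 Divergence

*Proof of Theorem 9.* Let $\Gamma$ have one letter, encoded by $c$ being true, and let $p(w)=2^{-|w|}$. Write $E_{i,J}$, $E^0_{i,J}$ and $E^d_{i,J}$ for the events of Lemma 11 with $|w|=J$. Since $\mathbb P(E_{i,J})=2^{-J}\cdot2^{1-J}$, we have
$$\mathbb P(E^0_{i,J})\le4\cdot8^{-J},\qquad \mathbb P(E^d_{i,J})\ge(J-d)\,2^{-d-2}\,8^{-J}.$$

**The event.** Call a pair $(i,J)$ of positive integers *admissible* if $800\,iJ^2\le8^J$. Let $B$ be the union of the $E^0_{i,J}$ over all admissible pairs. It is an open set of traces, and
$$\mathbb P(B)\le\sum_{J\ge1}\frac4{800J^2}<0.01 .$$

**The cuts.** Fix $d$. Say that episode $i$ is *$d$-misleading* if $E^d_{i,J}$ holds for some admissible $(i,J)$ with $J>d$. These events are independent for different $i$. Their probabilities sum to at least
$$\sum_{J>d}\Big\lfloor\frac{8^J}{800J^2}\Big\rfloor(J-d)\,2^{-d-2}\,8^{-J}=\infty .$$
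By the second Borel–Cantelli lemma, almost surely there are infinitely many $d$-misleading episodes for every $d$. Choose $i_1<i_2<\cdots$ such that episode $i_k$ is $k$-misleading, and let $C_k$ be the cut from Lemma 11. These cuts increase to $(\omega,\omega,\omega)$, and $\beta_{C_k}\ge1-2^{1-k}$.

**DTL formula.** For a prefix of the environment trace, let $i$ be the number of episodes begun. Let $J$ and $L$ be the numbers of non-calm and calm letters read so far in the current episode. The quantities $i$, $J$, $L$ and $8^J$ are maintained by affine updates under finite control, so weighted automata compute them. Such functions are closed under sums and products. Hence weighted automata compute
$$g_1=L-J+1,\qquad g_2=8^J-800\,iJ^2+1 .$$

Take PFAs and thresholds $r_1,r_2$ for $g_1,g_2$, as in Section 2.3. Let the system also run these PFAs on the environment letters, with fresh randomness, and mark their accepting states by propositions $x_1,x_2$. Add a proposition $z$ that holds iff an episode has begun and $a,b$ have been false throughout the current one. Define
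$$\phi=\Diamond\big(z\ \wedge\ \mathbb P(x_1\mid\{c\})>r_1\ \wedge\ \mathbb P(x_2\mid\{c\})>r_2\big),$$
where the inner operators condition on the whole trace of $c$.

Given that trace, the two new PFAs are independent of $a$ and $b$. So at every cut of the wedge, and at every time when $z$ holds, the two comparisons almost surely express $g_1>0$ and $g_2>0$. The satisfaction set of $\phi$ is therefore $B$ up to a null set, and $\mathbb P(\phi)$ evaluates to $\beta_C$. ∎

**Remark 12.** The network never has to hold back more than the current episode. Also, the divergence persists when $c$ is revealed completely. Fixing a suitable trace of $c$ then gives a finite-state, time-*inhomogeneous* chain over $\{a,b\}$ with an unstable event. Thus Theorem 5 needs time-homogeneity.

### 6.3 Undecidability

**Lemma 13.** Every event of $M_p$ is stable on the wedge of Section 6.1 iff $\inf_{w\in\Gamma^+}p(w)>0$.

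*Proof.* **The infimum is zero.** For each $k\ge1$, choose $w_k$ and an integer $J_k\ge2^k+2$ with $2^{-J_k-1}<p(w_k)\le2^{-J_k}$. Let $q_k>0$ be the probability of the corresponding event $E$ of Lemma 11. Reserve disjoint sets of episode numbers, with $N_k=\lfloor2^{J_k-k-2}/q_k\rfloor$ numbers for $k$.

Let $B$ be the union of the corresponding events $E^0$ over all reserved episodes. Then $\mathbb P(B)\le\sum_k2^{-k-1}=1/2$. The corresponding events $E^d$ with $d=2$ are independent, and their probabilities sum to at least
$$\sum_kN_kq_k(J_k-2)\,2^{-J_k-5}\ \ge\ \sum_k2^{-8}=\infty .$$
So almost surely the belief is at least $1/2$ at cuts arbitrarily close to $(\omega,\omega,\omega)$. At that cut it is $\mathbf 1_B$. Hence $B$ is not stable.

**The infimum is $\eta>0$.** We prove a maximal inequality in three steps. The constants $K_1,K_2$ depend only on $\eta$.

*One episode.* Let $h$ be a function on the space of (6). A *rectangle* fixes a prefix of each of the two coordinates. Let $h^\pi(x)$ be the largest $\pi$-average of $|h|$ over a rectangle of positive measure containing $x$. Define $h^U$ likewise for $U$.

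A rectangle containing $\mathbf 0$ has $\pi$-measure at least $\eta$, so $h^\pi(\mathbf 0)\le\|h\|_{L^2(\pi)}/\eta$. Every $\pi$-average is a convex combination of $|h(\mathbf 0)|$ and a $U$-average, so $h^\pi\le|h(\mathbf 0)|+h^U$. Under $U$ the two coordinates are independent, and Doob's inequality in each gives $\|h^U\|_{L^2(U)}\le4\|h\|_{L^2(U)}$.

Use the first bound on the atom of (6) and the second on its uniform part. Since $\eta\,h(\mathbf 0)^2\le\|h\|^2_{L^2(\pi)}$ and $(1-p(w))U\le\pi$, we obtain
$$\|h^\pi\|_{L^2(\pi)}\le K_1\|h\|_{L^2(\pi)}. \tag{7}$$

*A fixed environment.* Condition on an environment trace with episodes starting at $t_1<t_2<\cdots$, and put $t_0=0$. Let $O$ be the process $(a,b)$, let $Y$ be the process $b$, and let $j(m)$ be the largest $t_i\le m$. The episodes are independent, so Lemma 7 applies with $K=1$. It bounds the supremum over $n\le j(m)$.

For the other pairs, let $g\in L^2$ and $g_i=\mathbb E[g\mid O[t_i]]$. If $t_i<n\le m<t_{i+1}$, then
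$$\mathbb E[g\mid\mathcal F_{n,m}]=g_i+\mathbb E[g_{i+1}-g_i\mid\mathcal F_{n,m}].$$
Doob's inequality bounds $\sup_i|g_i|$. The second term vanishes for $i=0$. For $i\ge1$, given $O[t_i]$, it is an average over a rectangle of episode $i$. By (7), the squared $L^2$ norm of its supremum over all $i,n,m$ is at most
$$K_1^2\sum_i\|g_{i+1}-g_i\|_2^2\le K_1^2\|g\|_2^2 .$$
Integrating over the environment gives
$$\Big\|\sup_{n_1\le n_2<\omega}\big|\mathbb E[g\mid\mathcal F_{(n_1,n_2,\omega)}]\big|\Big\|_2\le K_2\|g\|_2 .$$

*A finite third timestamp.* The environment from time $n_3$ on is independent of $\mathcal F_{(n_3,n_3,n_3)}$. Therefore
$$\mathbb E[g\mid\mathcal F_{(n_1,n_2,n_3)}]=\mathbb E\big[\,\mathbb E[g\mid\mathcal F_{(n_1,n_2,\omega)}]\ \big|\ \mathcal F_{(n_3,n_3,n_3)}\big].$$
By Doob's inequality, the supremum over all finite cuts of the wedge has $L^2$ norm at most $2K_2\|g\|_2$.

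*Continuity.* Let $B$ be any event. Apply the last bound to $g=\beta_{(\omega,\omega,\omega)}-\beta_{(k,k,k)}$ and let $k\to\infty$. As in the separated case of Lemma 8, the beliefs at finite cuts converge almost surely at $(\omega,\omega,\omega)$. By (2), this gives continuity there. Continuity at $(n_1,n_2,\omega)$ for finite $n_2$ is (2) itself.

It remains to consider $(n_1,\omega,\omega)$ for finite $n_1$. On an event $H$ that fixes the first $n_1$ values of $a$,
$$\beta_{(n_1,n_2,n_3)}=\frac{\mathbb P(B\cap H\mid\mathcal F_{(0,n_2,n_3)})}{\mathbb P(H\mid\mathcal F_{(0,n_2,n_3)})}.$$
Numerator and denominator are almost surely continuous by Theorem 5. The denominator is almost surely positive on $H$, including at the limit cut. ∎

*Proof of Theorem 10.* We reduce from the value 1 problem. Given a PFA with acceptance probability $\operatorname{acc}(w)$, add a letter that acts as the identity. This does not change the value. The function
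$$p(w)=\tfrac12\big(1-\operatorname{acc}(w)\big)+\tfrac12\,2^{-|w|}$$
is positive and is computed by a rational PFA. Words can be padded with the new letter, so $\inf_wp(w)=0$ iff the given PFA has value 1. Lemma 13 completes the reduction. ∎

## 7 Conclusion

In a finite Markov chain, conditioning at an infinite cut is the limit of conditioning at finite cuts under all delays, provided that the event is ω-regular or the cuts use at most two nonzero timestamps. Neither result needs the cascade property or precise labeling. With three timestamps the statement fails for a DTL-definable event, and it is undecidable whether it holds for all events on a given wedge.

Our undecidability proof takes the wedge as part of the input. We have not determined whether stability of all events on the set of all cuts is decidable.
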